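# SHARP EXPONENT THRESHOLDS FOR CONVOLUTIVE BOUNDED COMPONENT ANALYSIS WITHOUT TEMPORAL SEPARABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convolutive Bounded Component Analysis theorem of Inan and Erdogan needs a source domain that is separable across both sources and time. This article removes the temporal requirement and weakens the spatial one. We replace the geometric mean over frequency in their objective by a power mean of order $r$. Consider noiseless mixtures of $p$ bounded stationary sources with a spatially separable domain, an irreducible column-reduced FIR channel, and a sufficiently long separating filter. We show that global maximizers separate all such sources, up to scalar filters, if and only if $r\ge \log(p!)/(p\log p)$. The same holds for local maximizers if and only if $r\ge1$. In particular, the original objective ($r=0$) can fail for independent white sources. For $r=2$ and exact statistics, $p$ convex programs produce a separator. We also give a global interference bound, which covers a class of spatially nonseparable domains.

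***Index Terms***— Convolutive Blind Source Separation, Bounded Component Analysis, Temporal Dependence, Local Maxima, Permanent Inequalities.

## 1. INTRODUCTION

Blind Source Separation (BSS) seeks to recover signals from unknown mixtures. For bounded signals, the range is a natural contrast [1]. Bounded Component Analysis (BCA) [2] uses boundedness to trade independence for a condition on the source domain.

Inan and Erdogan [3] proved that the global maxima of a convolutive BCA objective are the perfect separators. Their proof applies domain separability to the vector of all delayed source samples. Each source must therefore be able to follow every pattern of its two extreme values. This excludes slew-limited signals, run-length limited codes, and even the two-tap average of a binary sequence.

Later work treated further objectives [4] and nonstationary sources [5]. To our knowledge, those guarantees keep the temporal requirement. For instantaneous mixtures, separability has been relaxed to sufficient scattering [6,7], and mixing local maxima have been excluded under separability [8,9]. For convolutive mixtures of temporally dependent sources, there are contrasts for independent linear processes [10] and cumulant contrasts for independent nonlinear processes [11,12].

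In this article, we embed the objective of [3] in a family $J_r$ and determine which members work without the temporal requirement. The main gains are the following:

- **Weaker source assumptions.** Under spatial separability and a standard channel condition, all global maxima separate when $r\ge r_p=\log(p!)/(p\log p)$. For $r=2$, a superadditivity condition on the ranges can replace spatial separability.
- **Local maxima.** Under spatial separability and the same channel condition, all local maxima separate when $r\ge1$, and $p$ convex programs reach a separator.
- **Sharpness.** Neither threshold can be lowered, for any $p\ge2$. The objective of [3] thus has to be changed if the temporal requirement is dropped.

The exponent $r_p$ enters through a permanent inequality of Bristiel and Caputo [13].

Section 2 describes the setup. Section 3 introduces the objectives and proves the separation theorems. Section 4 gives the algorithm, and Section 5 constructs the examples that establish sharpness.

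## 2. CONVOLUTIVE BCA SETUP

We write $z$ for the unit delay. A scalar filter is a real polynomial $g=\sum_k g[k]z^k$, with frequency response $g(f)$ and coefficient norms $\|g\|_1$ and $\|g\|_2$. Integrals over $f$ run over $[-\frac12,\frac12)$. The setup has the following parts.

- There are $p\ge2$ real, bounded, zero-mean, jointly wide sense stationary sources. Their Power Spectral Density (PSD) $\mathbf P_s(f)$ is bounded, and nonsingular on a set of positive measure. The range $\mathcal R(\cdot)$, the essential supremum minus the essential infimum, of any FIR combination of the sources does not depend on time. We put $\gamma_j=\mathcal R(s_j)$ and
$$\mathcal R_j(g)=\mathcal R(gs_j)\le\gamma_j\|g\|_1. \tag{1}$$
The range dominates the standard deviation, so $\mathcal R_j$ is a norm.

- Our spatial assumption has a parameter $1\le\theta<2$:

  – (**S**$_\theta$) For all scalar filters $g_1,\dots,g_p$,
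$$\mathcal R\Big(\sum_jg_js_j\Big)^\theta\ge\sum_j\mathcal R_j(g_j)^\theta. \tag{2}$$

  For $\theta=1$, the triangle inequality makes (2) an equality, and we call it *spatial separability*. It holds if, on each time window, the convex hull of the joint domain is the product of $p$ convex sets, one per source. These sets can have any shape. Independent sources are a special case. The assumption weakens as $\theta$ grows, and its limit $\theta=2$ is the superadditivity used in [10].

  For comparison, we also name *temporal separability*:

  – (**T**) $\mathcal R_j(g)=\gamma_j\|g\|_1$ for all $j$ and $g$.

  The range formula used in [3] is equivalent to (S$_1$) together with (T). We assume (T) only where stated.

- The mixtures are $\boldsymbol y=\boldsymbol H\boldsymbol s$, where $\boldsymbol H$ is a $q\times p$ polynomial matrix of rank $p$ and order $L-1$. The outputs are $\boldsymbol o=\boldsymbol W\boldsymbol y$, where $\boldsymbol W$ is $p\times q$ of order at most $M-1$. The overall system $\boldsymbol G=\boldsymbol{WH}=[g_{ij}]$ has order at most $P-1=M+L-2$. For fixed $M$, the assumptions above are needed only for filters of this order.

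  We call $\boldsymbol W$ a *separator* if each row and column of $\boldsymbol G$ has exactly one nonzero entry. It is *perfect* if these entries are monomials. The channel is *equalizable at order $e$* if it has a perfect separator of order at most $e$.

- Let $V$ be the space of rows $\boldsymbol{wH}$ with $\boldsymbol w$ of order at most $M-1$, and let $V_j$ be the space of their $j$th entries. With $L_j$ the degree of column $j$ of $\boldsymbol H$, our channel condition is:

  – (**C**) $V$ consists of all rows with $\deg g_j\le M-1+L_j$ for every $j$.

  Condition (C) holds for all large $M$ if $\boldsymbol H$ is irreducible and column reduced, as is generic for $q>p$. These terms mean that $\boldsymbol H(z)$ has rank $p$ for all complex $z$, and that the matrix of leading column coefficients has rank $p$. To recall the argument, the second property lets us reduce a target row to a remainder $\boldsymbol h$ with $\deg h_j<L_j$, by subtracting rows $z^n\boldsymbol{vH}$ with $\boldsymbol v$ constant and $n\le M-1$. The first gives a polynomial left inverse $\boldsymbol E$. Then $\boldsymbol h=(\boldsymbol{hE})\boldsymbol H$, and the order of $\boldsymbol{hE}$ is bounded independently of $M$.

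## 3. A POWER MEAN APPROACH TO CONVOLUTIVE BCA

For $r>0$, we propose the objective
$$J_r(\boldsymbol W)=\frac1r\log\int\big(\det\mathbf P_o(f)\big)^{r/2}df-\sum_{i=1}^p\log\mathcal R(o_i). \tag{3}$$
Its limit $J_0$ as $r\to0$ has first term $\frac12\int\log\det\mathbf P_o\,df$, and is the objective of [3]. We consider only matrices with $\det\boldsymbol G\not\equiv0$.

Let $d\mu=(\det\mathbf P_s)^{r/2}df$ and $\|x\|_{L^r}=(\int|x|^rd\mu)^{1/r}$. Since $\mathbf P_o=\boldsymbol G\mathbf P_s\boldsymbol G^H$,
$$J_r(\boldsymbol W)=\log\|\det\boldsymbol G\|_{L^r}-\sum_i\log\mathcal R(o_i). \tag{4}$$
This is unchanged by scaling or delaying a row. Under (S$_\theta$) the range is a norm on $V$, so a global maximum exists by compactness.

As in [11,12], we compare with the best scalar filtering of the sources. Define
$$K=\max_{0\ne g_j\in V_j}\Big(\log\Big\|\prod_jg_j\Big\|_{L^r}-\sum_j\log\mathcal R_j(g_j)\Big). \tag{5}$$
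We measure interference by
$$\Lambda(\boldsymbol W)=\sum_{j=1}^p\min_i\,\log\frac{\mathcal R(o_i)}{\mathcal R_j(g_{ij})}. \tag{6}$$
By (2), the $j$th term is nonnegative, and it vanishes exactly when some output contains source $j$ alone. Hence $\Lambda=0$ if and only if $\boldsymbol W$ is a separator.

We use the following case of [13, Corollary 1.14]. If $[t_{ij}]$ is a nonnegative $p\times p$ matrix whose row sums are at most one, then
$$\sum_{\sigma}\prod_jt_{\sigma(j)j}^{\,r_p}\le1,\qquad r_p=\frac{\log(p!)}{p\log p}<1, \tag{7}$$
where $\sigma$ runs over permutations. By transposition, (7) also holds if the column sums are at most one.

**Theorem 1:** Assume (S$_\theta$), let $r>0$, and put
$$c=\max\Big\{1-\frac{\theta r_p}{\min(r,1)},\ 1-\frac{\theta}{\min(r,2)}\Big\}.$$
Suppose that $c>0$ or that $r=\theta r_p<1$. Then:

(a) Every $\boldsymbol W$ satisfies
$$J_r(\boldsymbol W)\le K-c\,\Lambda(\boldsymbol W). \tag{8}$$

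(b) Under (C), the global maxima of $J_r$ are exactly the separators whose nonzero overall filters attain (5).

(c) If (T) holds and the channel is equalizable at order $M-1$, the global maxima are exactly the perfect separators.

The hypothesis covers every $r\ge r_p$ when $\theta=1$, and every $\theta<2$ when $r=2$.

**Proof:** Scale the rows so that $\mathcal R(o_i)=1$, and put $t_{ij}=\mathcal R_j(g_{ij})$. Then
$$\sum_jt_{ij}^\theta\le1,\qquad m:=\prod_j\max_it_{ij}=e^{-\Lambda}.$$
For any map $\varphi$ from $\{1,\dots,p\}$ to itself, let
$$d_\varphi=\prod_jg_{\varphi(j)j},\qquad x_\varphi=\prod_jt_{\varphi(j)j}\le m.$$
Definition (5) gives
$$\|d_\varphi\|_{L^r}\le e^Kx_\varphi. \tag{9}$$

First let $\rho=\min(r,1)$, and suppose $\rho\ge\theta r_p$. The functional $\|\cdot\|_{L^r}^\rho$ is subadditive. Expanding the determinant, and applying (7) to $[t_{ij}^\theta]$, yields
$$\|\det\boldsymbol G\|_{L^r}^\rho\le\sum_\sigma\|d_\sigma\|_{L^r}^\rho\le e^{\rho K}m^{\rho-\theta r_p}\sum_\sigma x_\sigma^{\theta r_p}\le e^{\rho K}m^{\rho-\theta r_p}. \tag{10}$$

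Next let $\rho=\min(r,2)$, and suppose $\rho\ge\theta$. Hadamard's inequality for the columns gives, at each frequency,
$$|\det\boldsymbol G|^\rho\le\prod_j\sum_i|g_{ij}|^\rho=\sum_\varphi|d_\varphi|^\rho.$$
From Minkowski's inequality in $L^{r/\rho}$ and (9),
$$\|\det\boldsymbol G\|_{L^r}^\rho\le e^{\rho K}\prod_j\sum_it_{ij}^\rho\le e^{\rho K}m^{\rho-\theta}\prod_j\sum_it_{ij}^\theta\le e^{\rho K}m^{\rho-\theta}. \tag{11}$$
The last step is the arithmetic-geometric mean inequality, since $\sum_{i,j}t_{ij}^\theta\le p$. Logarithms of (10) and (11) prove (a).

We now show that $J_r=K$ forces $\Lambda=0$. This is immediate if $c>0$. If $r=\theta r_p<1$, equality in (10) requires $|\sum_\sigma\pm d_\sigma|^r=\sum_\sigma|d_\sigma|^r$ for $\mu$-almost every $f$. As $r<1$, at most one term is nonzero at each such frequency. A nonzero polynomial has finitely many zeros, so exactly one $d_\sigma$ is a nonzero polynomial. Then (9) gives $x_\sigma=1$, and hence $m=1$.

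Under (C), any filters attaining (5) form a realizable diagonal system. The maximum of $J_r$ is therefore $K$, and (b) follows.

For (c), note that $|g(f)|\le\|g\|_1$. If $g$ has two nonzero taps, equality holds at only finitely many frequencies. Equalizability places a monomial in each $V_j$. Under (T), the maximizers in (5) are thus exactly the monomials, and every perfect separator attains $K$. This proves (c). ∎

The scalar filters left in (b) can be removed blindly. For a separator, relabel the sources so that $\boldsymbol G=\mathrm{diag}(g_j)$. Wherever $\mathbf P_o$ is nonsingular,
$$\mathbf P_y\boldsymbol W^H\mathbf P_o^{-1}=\boldsymbol{HG}^{-1}.$$
This determines the rational columns $\boldsymbol h_j/g_j$. For an equalizable channel, the entries of $\boldsymbol h_j$ have no common zero other than $z=0$. Clearing denominators and common factors therefore gives $\boldsymbol h_j$ up to scale and delay. A perfect separator then follows from linear equations.

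For channels outside (C), including square ones, the bound (8) gives asymptotic separation. Let $K_n$ be the value of (5) when each $V_j$ is replaced by all filters of order at most $n$.

**Corollary:** Assume (S$_\theta$) and $c>0$. Let $\boldsymbol W_M$ be a global maximizer at order $M-1$.

(a) If the channel is equalizable at order $e$, then
$$\sum_{M=e+1}^N\Lambda(\boldsymbol W_M)\le\frac{L-1+e}{c}\,(K_{N+L-2}-K_0).$$
The right side is $O(\log N)$ if $\mathbf P_s\succeq\alpha\boldsymbol I$ for some $\alpha>0$.

(b) If $\boldsymbol H(f)$ has rank $p$ at every frequency and $\sup_nK_n<\infty$, then $\Lambda(\boldsymbol W_M)\to0$. The supremum is finite if, for some $\alpha>0$, $\mathcal R_j(g)\ge\alpha\max_f|g(f)|$ for all $j$ and $g$.

**Proof:** Following a perfect separator by scalar filters gives $J_r(\boldsymbol W_M)\ge K_{M-1-e}$. By (8),
$$c\,\Lambda(\boldsymbol W_M)\le K_{M+L-2}-K_{M-1-e}.$$
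In the sum over $M$, each increment of the nondecreasing sequence $K_n$ appears at most $L-1+e$ times. If $\mathbf P_s\succeq\alpha\boldsymbol I$, a filter of order $n$ satisfies
$$\mathcal R_j(g)\ge\sqrt\alpha\,\|g\|_2\ge\sqrt{\alpha/(n+1)}\,\max_f|g(f)|.$$
Hence $K_n\le\frac p2\log(n+1)+O(1)$, which proves (a).

In (b), the left inverse $(\boldsymbol H^H\boldsymbol H)^{-1}\boldsymbol H^H$ is smooth in $f$, so its real Fourier coefficients are absolutely summable. Its delayed truncations let us approximate any diagonal FIR system, up to a delay, in the coefficient $\ell_1$ norm. Both terms of (4) are continuous in that norm. Thus $\liminf_MJ_r(\boldsymbol W_M)\ge\sup_nK_n$, and (8) gives the limit. The last assertion follows directly from (5). ∎

The next theorem extends the instantaneous results of [8,9] on local maxima.

**Theorem 2:** Assume (S$_1$), (C) and $r\ge1$. Every local maximum of $J_r$ is a separator. If also (T) holds and $r>1$, every local maximum is a perfect separator, and hence a global maximum.

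**Proof:** The linear map $\boldsymbol W\mapsto\boldsymbol G$ is onto $V^p$, and therefore open. So we may work with local maxima in $\boldsymbol G$. By (C), the entries can be scaled independently. Put
$$N(\boldsymbol x)=\|\det[x_{ij}g_{ij}]\|_{L^r},\qquad t_{ij}=\mathcal R_j(g_{ij})/\mathcal R(o_i).$$
Since $\det\boldsymbol G\ne0$ almost everywhere, $N$ is differentiable at the all-ones matrix, also when $r=1$. At a local maximum, (S$_1$) and stationarity give $\partial\log N/\partial x_{ij}=t_{ij}$. The function $N$ is homogeneous of degree one in each column. Euler's identity shows that every local maximum satisfies
$$\sum_it_{ij}=1,\qquad j=1,\dots,p. \tag{12}$$

Suppose row $i$ has nonzero entries in columns $j\ne l$. Multiply them by $1+\epsilon/t_{ij}$ and $1-\epsilon/t_{il}$, respectively. The output ranges do not change, and the determinant is affine in $\epsilon$. Its $L^r$ norm is then convex in $\epsilon$ with a local maximum at zero, so it is constant near zero.

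For small $\epsilon$, the perturbed system is therefore also a local maximum. Its $j$th sum in (12) is $1+\epsilon$, a contradiction. Each row thus has one nonzero entry, and $\det\boldsymbol G\not\equiv0$ places these entries in distinct columns.

Now assume (T) and $r>1$. If an entry has two nonzero taps, increase the magnitude of one by $\epsilon$ and decrease that of the other by $\epsilon$. The ranges are unchanged, while the determinant moves along a nonconstant line in $L^r(\mu)$. The $r$th power of its norm is strictly convex on that line, which contradicts local maximality. ∎

## 4. ITERATIVE IMPLEMENTATION

For $r=2$, we adapt the row-by-row determinant maximization of [14]. Let $\boldsymbol W_{i\leftarrow\boldsymbol w}$ denote $\boldsymbol W$ with row $i$ replaced by $\boldsymbol w$. The update of row $i$ is
$$\underset{\boldsymbol w}{\text{maximize}}\ \ \mathrm{Re}\int\det\big(\boldsymbol W_{i\leftarrow\boldsymbol w}\mathbf P_y\boldsymbol W^H\big)df\quad\text{subject to}\quad\mathcal R(\boldsymbol{wy})\le1. \tag{13}$$
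We restrict the coefficients of $\boldsymbol w$ to the orthogonal complement of $\{\boldsymbol w:\boldsymbol{wy}=0\}$, which is known from the mixture covariances. Then (13) maximizes a linear function over a compact convex set. We choose a maximizer that is an extreme point.

**Theorem 3:** Assume (S$_1$) and (C), and start from any $\boldsymbol W$ with $\det\boldsymbol G\not\equiv0$. The updates (13) never decrease $J_2$. After one update of each row, $\boldsymbol W$ is a separator. Under (T), it is perfect.

**Proof:** Scale the old row to unit range, and let $\boldsymbol G'$ be the updated system. The objective in (13) is the real inner product of $\det\boldsymbol G'$ and $\det\boldsymbol G$ in $L^2(\mu)$. The old row, after projection, is feasible, so the optimum is at least $\|\det\boldsymbol G\|_{L^2}^2$. By the Cauchy-Schwarz inequality, $\|\det\boldsymbol G'\|_{L^2}\ge\|\det\boldsymbol G\|_{L^2}>0$.

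The map $\boldsymbol w\mapsto\boldsymbol{wH}$ identifies the feasible set with $\{\boldsymbol g\in V:\sum_j\mathcal R_j(g_j)\le1\}$. By (C), a unit row with several nonzero entries is a proper convex combination of unit rows with one nonzero entry. Every extreme point therefore contains a single source, and nonsingularity makes the $p$ selected sources distinct. Under (T), the feasible set is a weighted $\ell_1$ ball, whose extreme points have one nonzero tap. ∎

With sample ranges, (13) is a linear program. Theorem 3 concerns exact ranges and spectra.

## 5. EXAMPLES AND CONCLUSION

We first consider the spatial assumption. Let $\boldsymbol s(k)$ be i.i.d. in time and uniform on the unit ball of $\ell_{\theta/(\theta-1)}$, with $1<\theta\le2$. Then
$$\mathcal R\Big(\sum_jg_js_j\Big)=2\sum_k\Big(\sum_j|g_j[k]|^\theta\Big)^{1/\theta},$$
and Minkowski's inequality gives (2). This domain reaches no corner of its bounding box, yet Theorem 1(c) applies with $r=2$ for every $\theta<2$. At $\theta=2$ the source law is rotation invariant, so no blind criterion can separate it. The restriction $\theta<2$ is therefore necessary.

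The thresholds in $r$ are also sharp. Below, *white* means that $\mathbf P_s$ is a constant positive diagonal matrix.

**Theorem 4:** Let $p\ge2$.

(a) Let $1\le\theta<2$ and $0\le r_0<\theta r_p$. There are bounded stationary white sources satisfying (S$_\theta$), independent if $\theta=1$, with the following property. For every equalizable channel, all large $M$ and all $r\in[0,r_0]$, no separator is a global maximum of $J_r$.

(b) Let $0\le r<1$. There are independent bounded stationary white sources such that, for every equalizable channel and all large $M$, some local maximum of $J_r$ is not a separator.

In the proof, filters may be real Laurent polynomials. This is harmless, because any square matrix of such filters is, up to a delay, an overall system for large $M$. For white sources, we drop a constant from (4) and take $d\mu=df$. The symbol $\|\cdot\|_{L^0}$ denotes the geometric mean.

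We begin by constructing white sources with prescribed ranges.

**Lemma:** Let $\mathcal A$ be a finite set of filters containing a constant $\epsilon>0$. There is a bounded, symmetric, strictly stationary white process $s$ such that, for every filter $g$,
$$\mathcal R(gs)=\|g\|_{\mathcal A}:=\inf\Big\{\sum_{a\in\mathcal A}\|u_a\|_1:\ g=\sum_{a\in\mathcal A}u_aa\Big\}, \tag{14}$$
where the $u_a$ are filters.

**Proof:** Let $X$ be the set of real sequences $x$ with $|(ax)(k)|\le\frac12$ for all $a\in\mathcal A$ and all $k$. It is symmetric, shift invariant, and bounded by $1/(2\epsilon)$. Every linear functional on filters has the form $g\mapsto(gx)(0)$. The Hahn-Banach theorem therefore gives
$$\|g\|_{\mathcal A}=2\max_{x\in X}(gx)(0).$$

Multiply $x\in X$ by the window $(1-|k|/n)_+$. The result violates the constraints by at most $O(1/n)$, uniformly in $k$, and a rescaling returns it to $X$. Hence $X$ has a countable subset of finitely supported sequences $x_1,x_2,\dots$ that is dense for pointwise convergence.

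By the Fejér-Riesz theorem, there are real finitely supported $x_n'$ such that the autocorrelations of $x_n$ and $x_n'$ sum to zero at every nonzero lag. Choose $\lambda_n>0$ with $\lambda_nx_n'\in X$. Turn $x_n$ and $\lambda_nx_n'$ into finite blocks, padded on both sides with more zeros than the length of any $a\in\mathcal A$.

Draw blocks independently: $x_n$ with probability $\pi_n>0$, $\lambda_nx_n'$ with probability $\pi_n/\lambda_n^2$, and a single zero otherwise. Take the $\pi_n$ so small that the zero has positive probability and the mean block length is finite. Give the blocks independent fair signs and concatenate them. Let $s$ be the stationary version of this renewal process.

The autocovariance of $s$ is the mean block autocorrelation divided by the mean length, so $s$ is white. Its paths lie in $X$ because of the padding. Each $\pm x_n$, surrounded by arbitrarily many zeros, occurs at any given position with positive probability. This proves (14). ∎

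**Proof of Theorem 4(a):** By increasing $r_0$, we may assume $r_0>0$, and also $r_0\ge r_p$ if $\theta>1$. Put $b=p^{-pr_0/\theta}$. The main step is to construct a unitary matrix function with $\boldsymbol U(-f)=\overline{\boldsymbol U(f)}$ and
$$B(\boldsymbol U):=\sup_{\boldsymbol u}\int\prod_j\Big|\sum_iu_{ij}(f)U_{ij}(f)\Big|^{r_0}df<b. \tag{15}$$
Here $\boldsymbol u$ runs over filter matrices for which $\tau_{ij}=\|u_{ij}\|_1$ has column sums at most one.

*Permutation bands.* Let $\boldsymbol U$ run through the $p!$ permutation matrices on symmetric bands of equal measure. The integral in (15) is then at most
$$\Phi(\tau)=\frac1{p!}\sum_\sigma\prod_j\tau_{\sigma(j)j}^{r_0}.$$
If $\theta>1$, (7) gives $\Phi\le1/p!=p^{-pr_p}<b$, which proves (15).

If $\theta=1$, let $Y=\prod_jp\,\tau_{\sigma(j)j}$ for a uniformly random $\sigma$. Inequality (7) reads $E[Y^{r_p}]\le1$. Since $r_0<r_p$, Jensen's inequality gives $\Phi\le b$, with equality only if $Y\equiv1$. In that case $\sum_{i,j}\log(p\tau_{ij})=pE[\log Y]=0$. The arithmetic-geometric mean inequality then forces $\tau=\tau^*$, the matrix with all entries $1/p$.

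*Strict inequality for $\theta=1$.* For $|\omega|=1$ and a complex matrix $\boldsymbol v$, define
$$\boldsymbol Q(\omega)=\frac1{\sqrt2}\begin{bmatrix}1&1\\ \omega&-\omega\end{bmatrix}\oplus\boldsymbol I_{p-2},\qquad\psi(\boldsymbol v,\omega)=\prod_j\Big|\sum_iv_{ij}Q_{ij}(\omega)\Big|^{r_0}.$$
Let $\Psi(\tau)=\max_{|v_{ij}|\le\tau_{ij}}E_\omega\psi(\boldsymbol v,\omega)$, with $\omega$ uniform on the circle. This is continuous in $\tau$.

At $\tau^*$, the first two moduli in $\psi$ are
$$X_1=|v_{11}+\omega v_{21}|/\sqrt2,\qquad X_2=|v_{12}-\omega v_{22}|/\sqrt2.$$
Each has mean square at most $p^{-2}$, and is nonconstant if equality holds. As $r_0<1$, we get $E[X_l^{2r_0}]<p^{-2r_0}$ for $l=1,2$. The other moduli are at most $1/p$, so the Cauchy-Schwarz inequality gives $\Psi(\tau^*)<b$.

Thus $\Psi<b$ near $\tau^*$, while $\Phi$ is bounded away from $b$ elsewhere. By compactness, some small $\eta>0$ satisfies
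$$\max_\tau\big[(1-\eta)\Phi(\tau)+\eta\Psi(\tau)\big]<b. \tag{16}$$
Set $\boldsymbol U(f)=\boldsymbol Q(e^{\mathrm iNf^2})$ on $I=[0,\eta/2]$. Use equal permutation bands on $(\eta/2,\frac12]$, and extend by conjugate symmetry. We claim that, uniformly in $\boldsymbol u$ as $N\to\infty$,
$$2\int_I\psi\big(\boldsymbol u(f),e^{\mathrm iNf^2}\big)df\le\eta\Psi(\tau)+o(1). \tag{17}$$

To see this, approximate $\psi$ within $\delta$ on $\{|v_{ij}|\le1,\ |\omega|=1\}$ by a polynomial in $\boldsymbol v,\bar{\boldsymbol v},\omega^{\pm1}$. The part without $\omega$ is within $\delta$ of $E_\omega\psi$. Each other term is a fixed constant times $e^{\mathrm inNf^2}$, $n\ne0$, times a trigonometric polynomial of coefficient $\ell_1$ norm at most one. Van der Corput's second derivative estimate gives
$$\sup_k\Big|\int_Ie^{\mathrm i(nNf^2-2\pi kf)}df\Big|=O(N^{-1/2}).$$
Letting $N\to\infty$ and then $\delta\to0$ proves (17). With (16), this proves (15) for large $N$.

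*Construction of the sources.* The integrand in (15) is at most one, and the unitary group is path connected. We can therefore change $\boldsymbol U$ on a small symmetric set so that it is continuous, unitary, conjugate symmetric and equal to $\boldsymbol I$ at $0$ and $\pm\frac12$, while keeping (15). Fejér means give a real filter matrix $\boldsymbol A$ with $|A_{ij}(f)-U_{ij}(f)|\le\epsilon$ for all $i,j,f$.

Apply the Lemma with $\mathcal A_j=\{\epsilon,A_{1j},\dots,A_{pj}\}$, independently for each $j$. If $\theta>1$, also multiply source $j$ by $\xi_j$. Here $\boldsymbol\xi$ is an independent random vector, constant in time and uniform on the unit ball of $\ell_{\theta/(\theta-1)}$. The resulting sources are white, and Hölder duality gives
$$\mathcal R\Big(\sum_jg_js_j\Big)^\theta=\sum_j\|g_j\|_{\mathcal A_j}^\theta.$$
In particular, (S$_\theta$) holds.

For $\boldsymbol G=\boldsymbol A$, each output range is at most $p^{1/\theta}$, and $|\det\boldsymbol A|\to1$ uniformly as $\epsilon\to0$. Its objective is therefore at least
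$$-\frac p\theta\log p-o(1)=\frac1{r_0}\log b-o(1).$$

On the other hand, suppose $\|g_j\|_{\mathcal A_j}<1$ for every $j$. By (14), some $\boldsymbol u$ allowed in (15) satisfies $|g_j-\sum_iu_{ij}U_{ij}|\le\epsilon$ for all $j$ and $f$. By scaling and monotonicity of power means, every separator, of any order, has
$$J_r\le\frac1{r_0}\log B(\boldsymbol U)+o(1),\qquad0\le r\le r_0.$$
The errors are uniform in $r$ and in the separator. By (15), a small enough $\epsilon$ proves (a). ∎

**Proof of Theorem 4(b):** Fix an integer $n>1/(1-r)$, and let
$$Z=\frac12\sum_{k\text{ odd},\ |k|<2n}z^k.$$
Its frequency response is real, and $\int Z^2df=n/2$.

Let $\chi$ be a Fejér mean of $\exp(\mathrm iN\sin4\pi f)$. It is a real filter containing only even powers of $z$. The Fourier coefficients of this exponential are Bessel values, which tend to zero uniformly as $N\to\infty$. We take $N$ large, then $\chi$ uniformly close to the exponential, and finally $\epsilon$ small. Define
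$$\boldsymbol A=\begin{bmatrix}1+Z&-1\\ \chi(1-Z)&\chi\end{bmatrix}\oplus\boldsymbol I_{p-2}.$$
Take independent sources from the Lemma, with $\mathcal A_j$ consisting of $\epsilon$ and the nonzero entries of column $j$.

Call the rows $\pm z^ka\,\boldsymbol e_j^T$, $a\in\mathcal A_j$, *atoms*. The output range of a row is the infimum of the total weight in its representations as a nonnegative combination of atoms. The *active* atoms of row $i$ are the nonzero $A_{ij}\boldsymbol e_j^T$, and $S_i$ denotes their convex hull.

Let $\boldsymbol G$ be $\boldsymbol A$ with its first two rows halved, so that row $i$ lies in $S_i$. We show that this mixing system is a local maximum. Write $F=\log\|\det(\cdot)\|_{L^r}$, and let $\nu$ be the probability measure proportional to $|\chi|^rdf$. Its density is uniformly close to one, and a shift of $f$ by $\frac12$ shows that $\int Z\,d\nu=0$.

*Variations within $\prod_iS_i$.* In row $i=1,2$, put weight $(1+x_i)/2$ on the diagonal atom and $(1-x_i)/2$ on the other. The determinant is $\frac\chi2[1+x_1x_2+(x_1+x_2)Z]$. Hence $F$ changes by
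$$x_1x_2-\frac{1-r}2(x_1+x_2)^2\int Z^2d\nu+O(\|\boldsymbol x\|^3). \tag{18}$$
Our choices give $\frac{1-r}2\int Z^2d\nu>\frac14$, so the quadratic part is negative definite.

*Other variations.* Since $\det\boldsymbol G=\chi/2$ has no zero on the unit circle, $F$ is smooth near $\boldsymbol G$ in the coefficient $\ell_1$ norm. Its derivative in row $i$ is
$$D_i(\boldsymbol g)=\mathrm{Re}\int\boldsymbol g\boldsymbol G^{-1}\boldsymbol e_i\,d\nu,\qquad\boldsymbol G^{-1}=\begin{bmatrix}1&1/\chi\\ Z-1&(1+Z)/\chi\end{bmatrix}\oplus\boldsymbol I_{p-2}.$$
Up to sign, the nonzero values of $D_i$ on atoms are as follows:

- On shifts of the active atoms, they are $\int z^k(1\pm Z)d\nu$ or $\int z^kd\nu$. These equal $1$ for $k=0$ and have modulus at most $\frac34$ otherwise.
- On shifted entries of other rows, they are $\int z^k\chi(1-Z)d\nu$ or $\int z^k(1+Z)\chi^{-1}d\nu$. These are uniformly small by the choice of $N$ and $\chi$.
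- On the atoms with $a=\epsilon$, they are $O(\epsilon)$.

Thus $D_i=1$ on the active atoms and $D_i\le\frac34$ on all others. In particular, $D_i$ is bounded by the range, and every row in $S_i$ has range one.

Let $\boldsymbol g$ have range one. Represent it with total weight in $[1,1+\delta]$, of which $\beta$ lies on inactive atoms. Then $\beta\le4(1-D_i(\boldsymbol g)+\delta)$. The atoms are bounded in $\ell_1$, so letting $\delta\to0$ gives, for a constant $C$,
$$\mathrm{dist}_{\ell_1}(\boldsymbol g,S_i)\le C\big(1-D_i(\boldsymbol g)\big). \tag{19}$$

Finally, take $\boldsymbol G'$ near $\boldsymbol G$, and normalize its rows $\boldsymbol g_i'$ to unit range. Let $\boldsymbol G''$ be a nearest point of $\prod_iS_i$, which is also near $\boldsymbol G$. By smoothness and (19),
$$F(\boldsymbol G')-F(\boldsymbol G'')=-\sum_i\big(1-D_i(\boldsymbol g_i')\big)+o\big(\|\boldsymbol G'-\boldsymbol G''\|_1\big)\le0.$$
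By (18), $F(\boldsymbol G'')\le F(\boldsymbol G)$. Hence $\boldsymbol G$ is a local maximum of $J_r$. ∎

In conclusion, under (S$_1$) and (C), the objective $J_r$ has only separating global maxima for all admissible sources exactly when $r\ge r_p$. It has only separating local maxima exactly when $r\ge1$. Under (S$_\theta$) and (C), the global threshold is exactly $\theta r_p$ whenever $\theta r_p<1$, which includes every $\theta<2$ for two sources. When $\theta r_p\ge1$, we have proved failure for $r<\theta r_p$ and success for $r>\theta$, and the interval between them remains open. Noise and finite data records are not analyzed here.
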